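\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{On Unboundedness of LS-based Self-tuning Systems with Constant Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A least-squares (LS) based self-tuning regulator (STR) is known to be destabilized by certain bounded disturbances that are computed from its estimation error. This note shows that a constant disturbance is enough to make the output unbounded. For the first-order linear system with known input gain and any nonzero constant disturbance, the peak output grows exactly like $t^{1/6}$ for almost all initial values, although the mean-square output converges. The behavior of all the remaining trajectories is determined as well.
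\end{abstract}

\section{Introduction}
The self-tuning regulator of \cite{aw} estimates a plant by least squares and uses the estimate as if it were exact. Its simplest application is to the system
$$
y_{t+1}=\theta y_t+u_t+w_{t+1}.
$$
The closed loop is stable when $w_t\equiv0$ \cite{grc}, and it is almost surely stable and optimal under standard martingale assumptions on the noise \cite{gc,guo}. Boundedness of the noise does not suffice. Xu and Li \cite{xl} proved that, for given initial values, some arbitrarily small disturbance makes both the estimate and the ratio $\sum_{i\le t}y_i^2/\sum_{i\le t}w_i^2$ unbounded. Their disturbance cancels the effect of the estimation error on the output, and it is switched on and off at times that depend on the state. Earlier examples of instability and large bursts in adaptive algorithms also use specially designed disturbances (see \cite{egardt,tsakalis}). Is such a design needed? What happens if the disturbance is a constant, such as a load or an actuator offset?

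For gradient algorithms whose gains do not vanish, a qualitative picture is available. The estimate drifts until the frozen loop is unstable, the output bursts, and the burst pushes the estimate back; see \cite{anderson} and, for a geometric study of a first-order example, \cite{ep}. The LS gain tends to zero, so one may expect its bursts to fade. Indeed, the LS loop has a bounded solution of period two to which they could fade. To our knowledge, the long-run size of these bursts has not been determined.

We show that they grow. Under any nonzero constant disturbance, and for almost all initial values, the $n$th burst of the above system occurs at a time of order $n^3$ and has a height of order $\sqrt n$. The estimate converges to the value that puts the closed-loop pole at $-1$. The energy ratio of \cite{xl} tends to $1/2$, so it does not detect this instability, but the same ratio diverges as soon as the power $2$ is replaced by any larger one. We also classify the trajectories from the exceptional initial values.

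The main difficulty is that between two bursts the oscillating part of the output becomes smaller than every power of $1/t$, and yet its size decides the next burst. This is a delayed loss of stability, which is usually treated by complex-analytic estimates \cite{neishtadt,baesens}. We use a special property of least squares instead: the closed loop has exact solutions whose outputs are completely monotone. They serve as references from which the small oscillation can be measured.

\section{Main Results}
We study the scalar system
\begin{equation}\label{model}
y_{t+1}=\theta y_t+u_t+w_{t+1},\qquad t\ge0,
\end{equation}
with output $y_t$, input $u_t$, disturbance $w_t$ and unknown parameter $\theta\in\mathbb R$.

\begin{ass}\label{a1}
There is a number $w\neq0$ such that $w_t=w$ for every $t\ge1$.
\end{ass}

The LS-based STR is
\begin{align}
\theta_{t+1}&=\theta_t+\frac{y_t(y_{t+1}-u_t-\theta_ty_t)}{r_{t+1}},\qquad r_{t+1}=r_t+y_t^2,\quad r_0>0,\label{ls}\\
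u_t&=-\theta_ty_t.\label{ce}
\end{align}
This is the regulator of \cite{xl}, with the index of $r_t$ shifted by one. We write $a_t\sim a'_t$ if $a_t/a'_t\to1$, and $a_t\asymp a'_t$ if this ratio eventually lies between two positive constants.

\begin{thm}\label{thm}
Under Assumption \ref{a1}, the closed-loop system \eqref{model}--\eqref{ce} has the following properties.

\noindent(i) For every $\theta$, $y_0$, $\theta_0$ and $r_0>0$, exactly one of three cases holds:
\begin{itemize}
\item[(a)] for all large $t$, $\theta_t=\theta+1$ and $y_t$ alternates between $0$ and $w$;
\item[(b)] $\theta_t-\theta\sim\log t$ and $y_t\sim w/\log t$;
\item[(c)] $\theta_t\to\theta+1$, and for some $\kappa\in(0,\infty)$ depending on the trajectory,
\begin{equation}\label{peak}
\max_{i\le t}|y_i|\sim\kappa|w|\,t^{1/6}.
\end{equation}
\end{itemize}
(ii) All three cases occur. The triples $(y_0,\theta_0-\theta,r_0)$ that lead to (a) or (b) form a meagre subset of $\mathbb R^2\times(0,\infty)$ of Lebesgue measure zero.

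\noindent(iii) In case (c),
\begin{equation}\label{mom}
\frac{\sum_{i=1}^ty_i^2}{\sum_{i=1}^tw_i^2}\to\frac12,\qquad
\frac{\sum_{i=1}^t|y_i|^p}{\sum_{i=1}^t|w_i|^p}\asymp t^{(p-2)/6}\quad\text{for every }p>2.
\end{equation}
Moreover, there are infinitely many times $t_1<t_2<\cdots$ at which $\theta_{t-1}\le\theta_t$ and $\theta_{t+1}<\theta_t$, and
\begin{equation}\label{times}
t_n\sim\Big(\frac{4\sqrt2}{3}\,\kappa n\Big)^3,\qquad \theta_{t_n}-\theta-1\sim\frac{3}{4n}.
\end{equation}
\end{thm}

\begin{rem}
Replacing $y_t$ by $(-1)^ty_t$ and $\theta_t-\theta$ by $\theta-\theta_t$ gives the corresponding theorem for $w_t=(-1)^tw$. No claim is made for a constant with added noise. Such noise could mask the very small oscillation on which the growth in \eqref{peak} depends.
\end{rem}

\section{Proof of Theorem \ref{thm}}
We need seven lemmas. The first five show that $\theta_t-\theta$ tends to $1$ or to $+\infty$. The last two describe the trajectories with limit $1$.

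Dividing $y_t$ by $w$ and $r_t$ by $w^2$, we may take $w=1$. Put
$$
b_t=\theta_t-\theta,\qquad \ep_t=b_t-1,\qquad P_t=y_ty_{t+1},\qquad z_t=y_t-\frac1{1+b_t},
$$
where $z_t$ is used only when $b_t>-1$. When the index $t$ is omitted, a prime denotes the value at $t+1$, and $\Delta x=x'-x$. The closed loop becomes
\begin{equation}\label{loop}
y'=1-by,\qquad b'=b+P/r',\qquad r'=r+y^2.
\end{equation}
Direct substitution gives
\begin{gather}
\Delta(rb)=y,\label{S}\\
\Delta\big(r(1+b^2)+y^2\big)=1+P^2/r',\label{V}\\
\Delta(r\ep^2+y^2)=1-2y+P^2/r',\label{W}\\
z'=-bz+\frac{\Delta b}{(1+b)(1+b')},\label{z}\\
y-y'=(1+b)z,\qquad P=\frac1{(1+b)^2}-\frac{\ep z}{1+b}-bz^2.\label{P}
\end{gather}
Fix a solution of \eqref{loop}. The positive constants $c$, $C$ and those in $O(\cdot)$ may depend on it, but not on the times or intervals considered.

\begin{lem}\label{apriori}
We have $r_t\to\infty$, and for all large $t$,
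\begin{equation}\label{bb}
(\log r_t)^{-5}\le b_t\le C\log r_t.
\end{equation}
If $b_t$ has a finite limit, then this limit is $1$.
\end{lem}

\begin{proof}
Suppose $r_t\to r_\infty<\infty$. Then $y_t\to0$ and $b_ty_t\to1$, while \eqref{V} gives $b_t^2\sim t/r_\infty$. Hence $y_t^2\sim r_\infty/t$, which is not summable. So $r_t\to\infty$. By \eqref{S} and $|y|/r'\le1/(2\sqrt r)$,
\begin{equation}\label{step}
\min(b,0)-\frac1{2\sqrt r}\le b'\le\max(b,0)+\frac1{2\sqrt r}.
\end{equation}
If $b_t\ge1$ and $\Delta b_t>0$, then $y_t,y_{t+1}\in(0,1)$, so that $\Delta b_t\le C\log(r_{t+2}/r_t)$ and $r_{t+2}\le r_{t+1}+1$. Summing these increments and using \eqref{step} when $b_t<1$, we get the upper bound in \eqref{bb}.

Consider an interval of times on which $b\le0$. There $y\ge0$ implies $y'\ge1$, so $b$ decreases at most once. If the interval were infinite, then $b$ would be bounded, and eventually either $y<0$ always or $y\ge1$ always. In both cases $|y'|\le C|y|$, and
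$$
\Delta b_t\ge cy_{t+1}^2/r_{t+1}\ge c\log(r_{t+2}/r_{t+1}),
$$
which is not summable. So all such intervals are finite, and \eqref{step} gives $\liminf b_t\ge0$.

Next, observe that
\begin{equation}\label{obs}
z_t\to0\text{ is impossible if $b_t$ is bounded},
\end{equation}
because it would give $P_t\ge c$ eventually, $r_t=O(t)$, and $\sum\Delta b_t=\infty$. If $|b_t|\le1/2$ for all large $t$, then $y$ is bounded, $\Delta b\to0$, and $z\to0$ by \eqref{z}. Hence $b_t\ge1/2$ infinitely often.

Let $s$ be large with $b_s\ge1/2>b_{s+1}$, and put $L=\log r_s$. The upper bound on $b$ gives $|y_s|\le CL\sqrt{r_s}$ and $|y_{s+1}|\le CL^2\sqrt{r_s}$. Until $b$ next reaches $1/2$, we have $|y'|\le1+|y|/2$. So during the first $3L$ steps of this period,
$$
r_t\le CL^4r_s,\qquad r_tb_t\ge r_s/2-CL^2\sqrt{r_s}\ge r_s/4,
$$
and $b_t\ge cL^{-4}$. If the period lasts that long, then $|y|\le3$ after $\lceil2L\rceil$ steps, and $y\in[0,2]$ three steps later. From then on $y$ stays in $[0,2]$ and $b$ does not decrease until it reaches $1/2$. This proves the lower bound in \eqref{bb}.

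Finally, let $b_t\to b_\infty\in[0,\infty)$. If $b_\infty<1$, then $z_t\to0$ by \eqref{z}, contrary to \eqref{obs}. If $b_\infty>1$, then \eqref{z} and \eqref{obs} force $|z_t|\to\infty$. Then $y'/y\to-b_\infty$ and $r'=O(y^2)$, so $\Delta b\not\to0$, a contradiction.
\end{proof}

From now on, times are so large that \eqref{bb} holds. Call $t$ \emph{rising} if $P_t\ge0$, that is, $0\le y_t\le1/b_t$, and \emph{falling} otherwise. A \emph{phase} is a maximal interval of times of one kind. By \eqref{loop},
\begin{equation}\label{turn}
\begin{aligned}
&1/b_t<y_t\le1&&\text{if $t-1$ is rising and $t$ is falling},\\
&1<y_t\le1/b_t&&\text{if $t-1$ is falling and $t$ is rising}.
\end{aligned}
\end{equation}
Thus falling phases start with $b>1$, and rising phases start with $b<1$.

\begin{lem}\label{fall}
If $[s,e-1]$ is a falling phase with $s$ large and $b_s\le2$, then
$$
(1-b_e)^2\le(b_s-1)^2+Cr_s^{-1/2}.
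$$
\end{lem}

\begin{proof}
Let $G=\ep^2+y^2/r$. By \eqref{W},
$$
r\Delta G=\Delta(rG)-y^2G'=1-2y-y^2(\ep')^2\le1-2y.
$$
Since $|y_s|\le1$, it suffices to show that $\sum_{t=s}^{e-1}(1-2y_t)/r_t\le Cr_s^{-1/2}$. On $[s,e]$ we have $b\le2$, so $|y|\le C\sqrt r$ and $r'\le Cr$. Also $(1-2y)+(1-2y')=2\ep y$. Hence, whenever $\ep y\le0$,
$$
\frac{1-2y}{r}+\frac{1-2y'}{r'}\le|1-2y'|\Big(\frac1r-\frac1{r'}\Big)\le C\Big(\frac1{\sqrt r}-\frac1{\sqrt{r'}}\Big).
$$
In a falling phase the signs of $y$ alternate, and $\ep$ changes sign at most once. So all but at most four of its times can be grouped into disjoint pairs $(t,t+1)$ with $\ep_ty_t\le0$. The pairs contribute at most $Cr_s^{-1/2}$ in total, and so does each remaining time.
\end{proof}

We now construct the reference solutions. Write $\nabla x_t=x_t-x_{t+1}$. A sequence $(x_t)_{t\ge0}$ is \emph{completely monotone} if $\nabla^kx_t\ge0$ for all $k,t\ge0$.

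\begin{lem}\label{cm}
Let $n\ge0$ be an integer and let $\beta,\sigma,\bar b,\bar r>0$. There is a solution $(y^*_t,b^*_t,r^*_t)_{t\ge0}$ of \eqref{loop} such that $y^*$ is completely monotone and

\noindent(i) $b_0^*\ge\beta$ and $b_n^*\ge\bar b$, with equality in at least one of the two;

\noindent(ii) $r_0^*\ge\sigma$ and $r_n^*\ge\bar r$, with equality in at least one of the two;

\noindent(iii) $0\le z_t^*\le P_t^*/(\beta\sigma)\le1/(4\beta^2\sigma)$ for all $t$.
\end{lem}

\begin{proof}
We recall two classical facts. Since $\nabla(x\hat x)_t=x_t\nabla\hat x_t+\hat x_{t+1}\nabla x_t$, the sequences with $\nabla^jx\ge0$ for all $j\le k$ form a class closed under sums, shifts and products. Next, if $a_0>0$ and $\Delta a$ is completely monotone, then so is $1/a$. This follows by induction on $k$ from $\nabla(1/a)_t=\Delta a_t/(a_ta_{t+1})$.

Let $\mathcal K$ be the set of completely monotone sequences with $x_0\le1/\beta$. It is nonempty, convex and compact in the product topology. For $x\in\mathcal K$ define
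\begin{align*}
r_0&=\max\Big(\sigma,\ \bar r-\sum_{i<n}x_i^2\Big),& r_{t+1}&=r_t+x_t^2,\\
b_0&=\max\Big(\beta,\ \bar b-\sum_{i<n}\frac{x_ix_{i+1}}{r_{i+1}}\Big),& b_{t+1}&=b_t+\frac{x_tx_{t+1}}{r_{t+1}},
\end{align*}
and set $(\mathcal Tx)_t=(1+\nabla x_t)/(1+b_t)$. By the two facts, $1/r$, $\Delta b$, $1/(1+b)$ and $\mathcal Tx$ are in turn completely monotone. Moreover,
$$
(\mathcal Tx)_0\le\frac{1+1/\beta}{1+\beta}=\frac1\beta.
$$
So $\mathcal T$ maps $\mathcal K$ continuously into itself. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. The equation $\mathcal Tx=x$ says that $x_{t+1}=1-b_tx_t$. A fixed point is therefore a solution of \eqref{loop} satisfying (i) and (ii).

By \eqref{P}, $z_t^*\ge0$ for all $t$. Then \eqref{z} gives $b^*_tz^*_t\le\Delta b_t^*\le P_t^*/\sigma$. Finally, $P^*=y^*(1-b^*y^*)\le1/(4\beta)$.
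\end{proof}

Let $\tau=1/20$. Then
\begin{equation}\label{Ppos}
1/50\le P\le2\qquad\text{if }|z|\le\tau\text{ and }0<b\le3.
\end{equation}
Call $[s,e]$ a \emph{quiet interval} if $|z_t|\le\tau$ and $b_t\le2$ on it, $|z_{s-1}|>\tau$, and either $b_e\ge1$ or $|z_{e+1}|>\tau$. The next lemma replaces the additive error in \eqref{z} by a multiplicative one.

\begin{lem}\label{quiet}
Let $[s,e]$ be a quiet interval with $s$ large, and put $\rho=r_s$.

\noindent(i) On $[s,e]$, $r_t\le C\rho$ and $c/\rho\le\Delta b_t\le C/\rho$. Moreover,
$$
b_s\le1+C/\rho,\qquad|z_s|\ge cb_s,\qquad\sum_{t=s}^e|z_t|\le C\sqrt\rho.
$$
(ii) There are nonzero numbers $f_s,\dots,f_e$ such that $|f_t-z_t|\le C/(b_s\rho)$ and
$$
\Big|\log\Big|\frac{f_{t+1}}{f_t}\Big|-\log b_t\Big|\le\frac{C}{b_s^2\rho},\qquad s\le t<e.
$$
\end{lem}

\begin{proof}
By \eqref{Ppos}, $\Delta\log r\le C\Delta b$ on $[s,e]$. This gives the first two claims, and $e-s\le C\rho$. Since $|y_s|\le2$, we have $|y_{s-1}|\le3/b_{s-1}$ and $|\Delta b_{s-1}|\le6/(b_{s-1}\rho)$. By \eqref{z},
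$$
\tau\ge|z_s|\ge b_{s-1}\tau-\frac{6}{b_{s-1}\rho}.
$$
Together with \eqref{bb}, this yields $b_s\le1+C/\rho$ and $|z_s|\ge cb_s$. Next, \eqref{z} gives $\ep_t|z_t|=\Delta|z_t|+O(1/\rho)$, and $\ep$ changes sign at most once. Hence $\sum|\ep_tz_t|\le C$. Only $O(\sqrt\rho)$ times have $|\ep_t|\le\rho^{-1/2}$, so (i) follows.

If $|z_{e+1}|>\tau$, then $b_e\ge1-C/\rho$ by \eqref{z}. So in every case there is an $m\in[s,e]$ with $|b_m-1|\le C/\rho$. Apply Lemma \ref{cm}, with the origin of time moved to $s$, to
$$
n=m-s,\qquad\bar b=b_m,\qquad\bar r=r_m,\qquad\beta=b_s/2,\qquad\sigma=r_m/10.
$$
By \eqref{bb} and Lemma \ref{cm}(iii), $z^*\le1$. So $y^*\le2$, and then $z^*\le C/(b_s\rho)$. Also $b_s^*\le b_m$ and $r_s^*\le r_m$. We claim that
\begin{equation}\label{match}
b_m^*=b_m,\qquad r_m^*=r_m.
\end{equation}

On $[s,m]$, both solutions satisfy
$$
\Delta(\log r-b)=y(y-y')/r'+O(\rho^{-2}).
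$$
The sum of the right side is $O(\rho^{-1/2})$. For the given solution this follows from (i) and \eqref{P}, and for the reference from the monotonicity of $y^*$. Summing \eqref{V}, we obtain
\begin{equation}\label{clock}
m-s=r_m\Theta(b_s,b_m)+O(\sqrt\rho)=r_m^*\Theta(b_s^*,b_m^*)+O(\sqrt\rho),
\end{equation}
where $\Theta(\alpha,\gamma)=1+\gamma^2-e^{\alpha-\gamma}(1+\alpha^2)$. For $0\le\alpha\le\gamma$, this function is nonnegative and increasing in $\gamma$, and $\partial_\alpha\Theta=-e^{\alpha-\gamma}(1+\alpha)^2$. If $b_s^*=\beta$, it follows that
$$
r_m^*\Theta(b_s^*,b_m^*)\ge r_m\Theta(b_s/2,b_m)\ge r_m\Theta(b_s,b_m)+c\rho b_s.
$$
By \eqref{bb}, this contradicts \eqref{clock}. So $b_m^*=b_m$. Then $r_s^*\ge r_m^*\exp(-b_m-o(1))>\sigma$, so $r_m^*=r_m$. This proves \eqref{match}.

Put $f=z-z^*$ and $g=|b-b^*|+|\log r-\log r^*|$, so that $g_m=0$. In the coordinates $(z,b,\log r)$, both solutions stay during $[s,e]$ in the convex set given by $|z|\le1$, $0\le b\le C$ and $r\ge\rho/10$. On this set the functions $z'+bz$, $\Delta b$ and $\Delta\log r$ have first derivatives of size $O(1/\rho)$. Using the bound on $z^*$ for the term $(b-b^*)z^*$, we get
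\begin{equation}\label{lin}
|f'+bf|\le\lambda(|f|+g),\qquad|\Delta g|\le\lambda(|f|+g),\qquad\lambda=\frac{C}{b_s\rho}.
\end{equation}
We take $C$ so large that $|\ep_m|\le\lambda$. For $0\le k\le1$, \eqref{lin} gives
\begin{align*}
g_t\le k|f_t|&\ \Longrightarrow\ g_{t+1}\le\frac{k+2\lambda}{b_t-2\lambda}|f_{t+1}|&&(m\le t<e),\\
g_{t+1}\le k|f_{t+1}|&\ \Longrightarrow\ g_t\le\frac{kb_t+2\lambda}{1-2\lambda}|f_t|&&(s\le t<m).
\end{align*}
In both lines the new constant is at most $k+C\lambda$, and it is at most $1$ if $|\ep_t|\ge4\lambda$. The times with $|\ep_t|<4\lambda$ form an interval of length $O(\lambda\rho)$ around $m$, and $\lambda^2\rho\to0$ by \eqref{bb}. Starting from $k=0$ at time $m$ and moving in both directions, we find that $g\le|f|$ on all of $[s,e]$.

Thus $|f'+bf|\le2\lambda|f|$. Since $\lambda=o(b_s)$ and $|z_s|\ge cb_s$, we have $f_s\ne0$, and (ii) follows.
\end{proof}

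\begin{lem}\label{global}
Either $b_t\to1$, or $b_t$ is eventually nondecreasing and tends to $+\infty$.
\end{lem}

\begin{proof}
If there are finitely many phases, then $b$ is eventually monotone and Lemma \ref{apriori} applies. Suppose there are infinitely many, and put
$$
x=\min(\limsup b_t,\,2)-1\in[0,1].
$$
Then $\liminf b_t\ge1-x$. This follows from Lemma \ref{fall} if $x<1$, and from \eqref{bb} if $x=1$. So it suffices to prove that $x=0$.

Assume $x>0$ and fix $\gamma\in(1,1+x)$. There are arbitrarily large $T$ with $b_T\le\gamma<b_{T+1}$. Such a time is rising. Its phase starts with $b<1$, and along it $0\le\Delta b\le1/(4br)=o(1)$. Hence $|z_T|\le1$ and, for each fixed $K$, $b_t=\gamma+o(1)$ on $[T-K,T]$. Reading \eqref{z} backwards, we get $|z_{T-K}|\le\gamma^{-K}+o(1)\le\tau$ for a suitable $K$.

Put $e=T-K$, and extend $\{e\}$ to the left as long as $|z|\le\tau$. At each added time $|\Delta b|\le4/r'$, so $b\le3$ there, and by \eqref{Ppos} the time is rising and has $b\le2$. We obtain a quiet interval $[s,e]$, with $s\to\infty$ as $T\to\infty$. With $\rho=r_s$, Lemma \ref{quiet} and \eqref{bb} give
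\begin{equation}\label{up}
\sum_{t=s}^{e-1}\log b_t\le C(\log\rho)^{10}.
\end{equation}

On the other hand, \eqref{P} gives $(1+b)^2r'\Delta b=1+O(|z|)$ on this interval. Let $\hat r\ge\rho$ be the value of $r$ at the first time in $[s,e]$ with $b\ge1$. Since $b$ and $r$ increase, $r'\log b\ge\hat r\log b$ throughout. By Lemma \ref{quiet}(i),
$$
\sum_{t=s}^{e-1}\log b_t\ge\hat r\sum_{t=s}^{e-1}(1+b_t)^2(\log b_t)\Delta b_t-O(\sqrt\rho\log\rho).
$$
The last sum differs from the integral of $(1+b)^2\log b$ over $[b_s,b_e]$ by $O(1/(b_s\rho))$. We have $1-x-o(1)\le b_s\le1+o(1)$ and $b_e\to\gamma$, and the integrand is negative on $(0,1)$. Comparing with \eqref{up}, and letting first $T\to\infty$ and then $\gamma\to1+x$, we conclude that
$$
I:=\int_{-x}^{x}(2+v)^2\log(1+v)\,dv\le0.
$$
In the power series of the integrand, the constant term is $0$ and the coefficient of $v^2$ is $2$. For $j\ge2$, the coefficient of $v^{2j}$ is $\frac4{2j-1}-\frac4{2j}-\frac1{2j-2}\ge-\frac1{2j-2}$. Hence
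$$
I\ge2x^3\Big(\frac23-\sum_{j\ge2}\frac1{(2j-2)\,2j}\Big)=\frac56x^3>0,
$$
a contradiction.
\end{proof}

For the next two lemmas, suppose that $b_t\to1$. Then $P/r'\to0$, so \eqref{P} gives $(1+z^2)/r\to0$ and $r'/r\to1$. Consequently $\sum_{i<t}P_i^2/r_{i+1}=o(r_t)$, and \eqref{V} yields
\begin{equation}\label{rt}
r_t\sim t/2.
\end{equation}
By \eqref{Ppos}, every late maximal interval $[s,e]$ on which $|z|\le\tau$ is finite. It is a quiet interval, and its length is $o(r_s)$ by Lemma \ref{quiet}(i). Define $q_t=\log|f_t|$ on these intervals, with $f_t$ from Lemma \ref{quiet}, and $q_t=\log|z_t|$ elsewhere. Then
\begin{equation}\label{q}
\Delta q=\log b+O\Big(\frac{1+z^2}r\Big),\qquad|z|=\exp(q)+O(1/r),\qquad q=o(r).
\end{equation}
Inside the intervals this follows from Lemma \ref{quiet}, and outside them from \eqref{z}. At their endpoints $|z|\ge c$, so the two definitions of $q$ differ there by $O(1/r)$. Introduce the energy
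\begin{equation}\label{H}
H=r\ep^2+z^2+\frac1{(1+b)^2}-\frac q2.
\end{equation}
Since $q\le z^2/2$, we have $H\asymp1+r\ep^2+z^2+|q|$. In particular,
$$
\eta:=\sqrt{H/r}\to0.
$$

\begin{lem}\label{bounded}
If $b_t\to1$ and $H_t$ is bounded, then $b_t=1$ and $y_t\in\{0,1\}$ for all large $t$.
\end{lem}

\begin{proof}
Put $d=y-y'=(1+b)z$, $Z=d^2$ and $v=1-Z$. By \eqref{q}, $c\le|d|\le C$, and $r\ep^2$ is bounded. So
$$
E=U+4r\ep^2,\qquad\text{where }U=Z-1-\log Z,
$$
is bounded and satisfies $c(v^2+r\ep^2)\le E\le C(v^2+r\ep^2)$. From \eqref{loop},
$$
d'=-bd+\frac{y'P}{r'},\qquad4P=v-2\ep y+\ep^2y^2,\qquad y=\frac{1+d}{2+\ep},\qquad y'=\frac{1-bd}{2+\ep}.
$$
Since $v=O(\sqrt E)$ and $\ep=O(\sqrt{E/r})$, these give
$$
\Delta\ep=\frac v{4r}+O(\sqrt E\,r^{-3/2}),\qquad
\Delta Z=2\ep Z+\ep^2Z+\frac{v(Z-d)}{4r}+O(\sqrt E\,r^{-3/2}).
$$
Write $\doteq$ for equality up to $O(Er^{-3/2})$. Then
\begin{align*}
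\Delta U&\doteq-\frac vZ\Delta Z+\frac{(\Delta Z)^2}{2Z^2}\doteq-2\ep v-\ep^2v-\frac{v^2}{4r}+\frac{v^2}{4rd}+2\ep^2,\\
\Delta(4r\ep^2)&=4y^2\ep^2+8\ep P+\frac{4P^2}{r'}\doteq2\ep v-\ep^2v+\frac{v^2}{4r},\\
\Delta(\ep v)&\doteq\frac{v^2}{4r}-2\ep^2Z,\qquad\quad\Delta\Big(\frac{v^2}{8rd}\Big)\doteq-\frac{v^2}{4rd}.
\end{align*}
Hence $F=E+\ep v/2+v^2/(8rd)$ satisfies $F=E(1+O(r^{-1/2}))$ and
$$
\Delta F\doteq\ep^2Z+\frac{v^2}{8r}.
$$
Therefore $F'\ge(1+c/r)F\ge0$ at all large times. Since $F$ is bounded and $\sum1/r_t=\infty$, we must have $F=0$ at all large times. This means that $\ep=0$ and $d=\pm1$.
\end{proof}

\begin{lem}\label{growth}
If $b_t\to1$ and $H_t$ is unbounded, then $H_t\sim\kappa^2t^{1/3}$ for some $\kappa\in(0,\infty)$.
\end{lem}

\begin{proof}
Put $\omega=(\eta+H^{-1/2})(1+z^2)/r$. Since $|\ep|\le C\eta$ and $1+z^2\le CH$, each of
$$
|\ep|^3(1+z^2),\qquad\frac{1+|z|^3}r,\qquad\frac{\eta(1+z^2)^2}r
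$$
is $O(H\omega)$. We also use
$$
P=\tfrac14-z^2+O(\eta(1+z^2)),\qquad r'=r(1+O(\eta^2)),\qquad z'=-bz+O\Big(\frac{1+z^2}r\Big).
$$
Write $H=(r\ep^2+y^2)-2z/(1+b)-q/2$. By \eqref{W} and \eqref{q}, up to errors $O(H\omega)$,
$$
\Delta(r\ep^2+y^2)=\frac{\ep}{2+\ep}-2z+\frac{z^4}r,\qquad\Delta\frac{2z}{1+b}=-2z,\qquad\frac{\Delta q}2=\frac\ep{2+\ep}.
$$
In the last formula we used $\frac12\log(1+\ep)=\ep/(2+\ep)+O(|\ep|^3)$. Thus
\begin{equation}\label{dH}
\Delta H=z^4/r+O(H\omega).
\end{equation}
Next,
$$
\Delta(\ep z^2)=(z')^2P/r'+\ep\,\Delta(z^2)=-z^4/r+2\ep^2z^2+O(H\omega).
$$
By \eqref{q}, $z^2|q|\le C(1+|z|^3)$. So \eqref{H} gives $r\ep^2z^2=Hz^2-z^4+O(1+|z|^3)$, and
\begin{equation}\label{vir}
\Delta(\ep z^2)=(2Hz^2-3z^4)/r+O(H\omega).
\end{equation}
Let $\tilde H=H+\ep z^2/3=H(1+O(\eta))$. The terms in $z^4$ from \eqref{dH} and \eqref{vir} cancel, and we obtain
$$
\Delta\log\tilde H=\frac{2z^2}{3r}+O(\omega).
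$$
On the other hand, $y^2-P=(1+b)z^2+z$, so
$$
\Delta\Big(\log r-\ep+\frac z{2r}\Big)=\frac{2z^2}r+O(\omega).
$$
Consequently, $\Lambda=\log\tilde H-\frac13\big(\log r-\ep+\frac z{2r}\big)$ satisfies $\Lambda=\log(Hr^{-1/3})+o(1)$ and
\begin{equation}\label{dL}
|\Delta\Lambda_t|\le C\omega_t\le C(\eta_t+H_t^{-1/2})\log\frac{r_{t+2}}{r_t}.
\end{equation}
The last step uses $1+z_t^2\le C(y_t^2+y_{t+1}^2)$, which follows from $y'+by=1$.

Take a large time $s$. As long as $|\Lambda_t-\Lambda_s|\le1$, the ratio $H_t/H_s$ is within constant factors of $(r_t/r_s)^{1/3}$, so
$$
\eta_t+H_t^{-1/2}\le C(\eta_s+H_s^{-1/2})(r_t/r_s)^{-1/6}.
$$
As $r_{t+2}\le2r_t$, the sum of the bounds \eqref{dL} over these times is at most $C(\eta_s+H_s^{-1/2})$. Since $\eta\to0$ and $H$ is unbounded, we can choose $s$ so that this is less than $1$. By induction, $|\Lambda_t-\Lambda_s|\le1$ for all $t\ge s$, and $\sum|\Delta\Lambda_t|<\infty$. So $Hr^{-1/3}$ has a finite positive limit, and \eqref{rt} finishes the proof.
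\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
We follow the alternatives of Lemma \ref{global}. If $b_t\to\infty$, then eventually $0\le y\le1/b$. So $y\to0$, $by\to1$ and $\Delta b\to0$. It follows that $y'\sim y$ and $\Delta b\sim\Delta\log r$, whence $b\sim\log r$. By \eqref{V}, $r_tb_t^2\sim t$, and we have case (b). If $b_t\to1$ and $H$ is bounded, Lemma \ref{bounded} gives case (a).

In the remaining case, Lemma \ref{growth} and \eqref{rt} give
$$
H_t\sim\kappa^2t^{1/3},\qquad\eta_t\sim\sqrt2\,\kappa t^{-1/3}.
$$
We prove \eqref{peak}--\eqref{times}, which will complete (i) and (iii). Fix $\delta\in(0,\tau)$, let $T$ be large, and let $J$ be the part of a phase that lies in $[T,2T]$. On $J$, $\ep$ is monotone and of size $O(T^{-1/3})$.

We claim that $J$ contains only $O(T^{1/3}\log T)$ times with $|z|\ge\delta$. At such a time $|q|\le\log T$, so by \eqref{H} either $z^2\ge H/2$ or $|\ep|\ge\eta/2$. In the first case $|\Delta\ep|\ge cT^{-2/3}$, which can happen $O(T^{1/3})$ times. For the second, the times of $J$ with $\ep\ge cT^{-1/3}$ form an interval, on which $\Delta q\ge cT^{-1/3}/2$ by \eqref{q}. Only $O(T^{1/3}\log T)$ of them can have $|q|\le\log T$. Negative $\ep$ is treated in the same way, and the claim follows.

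Every late falling time has $|z|\ge1/3$. At rising times $0\le r\Delta\ep\le C$, and $r\Delta\ep=1/4+O(\delta)$ if $|z|<\delta$. With \eqref{Ppos}, this shows that $J$ has length $O(T^{2/3})$. So all phases are finite, and $r$, $H$ and $\eta$ vary by factors $1+o(1)$ during a late phase. A falling phase starting at $t$ lasts $O(t^{1/3}\log t)$ steps.

By \eqref{turn}, $z\to1/2$ along the starting times of phases, so $r\ep^2=H+O(1)$ there. Thus $\ep\sim\eta$ at the start of a falling phase, and $\ep\sim-\eta$ at the start of a rising one. As $\delta$ is arbitrary, a rising phase lasts $(8+o(1))r\eta$ steps. The $t_n$ are the starting times of the falling phases, so
$$
t_{n+1}-t_n\sim4\sqrt2\,\kappa t_n^{2/3}.
$$
Hence $t_n^{1/3}\sim4\sqrt2\,\kappa n/3$ and $\ep_{t_n}\sim\eta_{t_n}\sim3/(4n)$, which is \eqref{times}.

By \eqref{H}, $z_t^2\le H_t+O(\log t)$ at all large times, and $z_t^2=H_t-r_t\ep_t^2+O(\log t)$ at falling times. In a falling phase, $\ep$ moves from about $\eta$ to about $-\eta$ by steps of size $O(\eta^2)$. So the phase contains a time with $\ep=O(\eta^2)$, at which $z^2\sim H$. Since $t_{n+1}/t_n\to1$, this proves \eqref{peak}.

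Each late falling phase also contains at least $c/\eta$ times with $|\ep|\le\eta/2$, and at these $z^2\ge H/2$. There are at least $ct^{1/3}$ falling phases in $[t/2,t]$. Hence, for $p>2$,
$$
ct^{2/3+p/6}\le\sum_{i=1}^t|y_i|^p\le r_{t+1}\max_{i\le t}|y_i|^{p-2}\le Ct^{2/3+p/6}.
$$
Together with \eqref{rt}, this gives \eqref{mom}.

It remains to prove (ii). Case (a) occurs for $y_0=0$ and $b_0=1$. Case (b) occurs for the solutions of Lemma \ref{cm} with $\beta=2$, since their $b_t$ is nondecreasing and cannot tend to $1$.

Let $\mathcal Q$ be the set of states $(y,b,r)$ with $b\ge3$ and $r\ge2$ whose solutions have $P_t\ge0$ for all $t$. This set is closed and forward invariant, and $0\le y\le1/3$ on it. Every solution in case (b) enters $\mathcal Q$. Take two solutions in $\mathcal Q$, and let $D_y$, $D_b$, $D_r$ be the absolute differences of their coordinates. If $D_b,D_r\le D_y$, then \eqref{loop} gives
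$$
D_y'\ge2D_y,\qquad D_r'\le\tfrac53D_y\le D_y',\qquad D_b'\le D_y+\frac{D_y+D_y'}6+\frac{D_r'}{36}\le D_y'.
$$
As $D_y$ is bounded, two points of $\mathcal Q$ with the same $(b,r)$ must coincide. By Fubini's theorem, $\mathcal Q$ has measure zero.

Thus every solution in case (a) or (b) enters the closed null set $\mathcal Q\cup\{b=1\}$. The map \eqref{loop} is real analytic on $\mathbb R^2\times(0,\infty)$, and its Jacobian determinant equals $-b$ at $y=0$. It is therefore a local diffeomorphism outside a null set, so preimages of closed null sets are closed and null. The initial values leading to (a) or (b) thus lie in a countable union of closed null sets. Such a union is null and meagre, and all other initial values lead to (c).
\end{proof}

\end{document}
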